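\documentclass[10pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ap}{\textup{AP}}
\newcommand{\scf}{\textup{SCF}}
\newcommand{\proj}{\textup{proj}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\odd}{\operatorname{odd}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\tq}{\,:\,}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On the number of additional variables in formulations for the Asymmetric Traveling Salesman Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
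\maketitle

\begin{abstract}
The Miller-Tucker-Zemlin (MTZ) formulation of the traveling salesman problem on $n$ nodes has one additional variable per node, while the Single-Commodity Flow (SCF) formulation has one per arc. Many strengthenings of the former have been proposed. We show that no compact strengthening can reach the latter. Every linear relaxation with polynomially many constraints and at most $n^2/\log^{C}n$ additional variables, whatever these variables represent, contains for almost every cut a point that puts no weight across that cut. Here $C$ is an absolute constant. The integrality gap of such a relaxation on metric instances is therefore infinite. With $n^{2-\varepsilon}$ additional variables, a finite gap requires $2^{n^{\Omega(\varepsilon)}}$ constraints. The bound is tight up to the power of the logarithm, as we give a compact formulation with finite gap and $O(n^2/\log n)$ additional variables. The lower bound also holds for the symmetric problem and for the spanning tree polytope.
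\end{abstract}

\section{Introduction}

Consider the complete digraph $G=(N,A)$ with node set $N=\{1,\ldots,n\}$. In the Asymmetric Traveling Salesman Problem (ATSP), we are given arc costs and look for a cheapest {\em tour}, that is, a cheapest directed Hamiltonian cycle. The usual formulations start from the assignment polytope
$$P_\ap=\{x\in\RR^A_+\tq x(\delta^+(i))=x(\delta^-(i))=1\ \textup{for all}\ i\in N\}$$
and differ in how they enforce connectivity. The Dantzig-Fulkerson-Johnson (DFJ) formulation \cite{dfj} uses the exponentially many {\em Cut inequalities}
\begin{equation}\label{eq:cut}
x(\delta^+(S))\geq 1\quad\textup{for all}\ \emptyset\neq S\subsetneq N.
\end{equation}
Compact formulations use additional variables instead. In this paper, we determine, up to a polylogarithmic factor, how many additional variables a compact formulation needs for its linear relaxation to put positive weight on every cut.

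\paragraph{Notation:} The sets of arcs leaving, entering, and contained in $S\subseteq N$ are $\delta^+(S)$, $\delta^-(S)$, and $A(S)$. Arcs of the first two kinds are {\em crossing}. We write $x(E)=\sum_{e\in E}x_e$, and $x^H$ is the incidence vector of a set of arcs $H$. We identify $S$ with the vector $z\in\{\pm1\}^N$ that equals $1$ exactly on $S$, and call both {\em balanced} if $\big||S|-n/2\big|\leq n^{2/3}$. For a set $U$ of coordinates, $z_U$ is the restriction of $z$ to $U$ and $z^U=\prod_{i\in U}z_i$. The uniform probability measure on a finite product set is denoted $\mu$. Finally, $t^+=\max\{t,0\}$, $t^-=\max\{-t,0\}$, and logarithms are in base $2$.

\subsection{Classic formulations and their additional variables}

The Miller-Tucker-Zemlin (MTZ) formulation \cite{mtz} has a variable $u_i$ for each $i\neq1$ and the constraints $u_i-u_j+(n-1)x_{ij}\leq n-2$. Its relaxation is weak \cite{padberg}, and a long line of work adds stronger inequalities in the same variables. This includes the lifting of Desrochers and Laporte (DL) \cite{dl}, the generalizations of Bekta\c{s} and Gouveia \cite{requiem}, and the unified derivation of Dietz, Adams and Yang \cite{dietz}. Other formulations spend more variables. There are $\Theta(n^2)$ of them in the Single-Commodity Flow (SCF) formulation \cite{gavish} and in that of Sherali and Driscoll \cite{sherali}, and $\Theta(n^3)$ in the multi-commodity flow formulation \cite{wong}, which is as strong as DFJ. See \cite{oncan} for a survey.

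Our starting point is the work of Angulo and Mor\'an \cite{am}, who embed MTZ, DL, and SCF in parametric families and compute the closure of each family, that is, the intersection of all its members. Their $b$-SCF formulation, for a positive vector $b\in\RR^{N\setminus\{1\}}$ with sum $1$, asks for a flow $0\leq f\leq x$ from node $1$ that delivers $b_i$ to each node $i\neq 1$. It projects onto
\begin{equation}\label{eq:scf}
P_\scf(b)=\Big\{x\in P_\ap\tq x(\delta^+(S))\geq\sum_{i\in S}b_i\ \textup{for all}\ S\subseteq N\setminus\{1\}\Big\}.
\end{equation}
The closures of the MTZ and DL families are described by circuit and lifted circuit inequalities.

These descriptions reveal a sharp difference between the families. For $2\leq|S|\leq n-2$, define the {\em two-cluster point} $x^S\in P_\ap$ by
$$x^S_{e}=\frac1{|S|-1}\ \textup{ on }A(S),\qquad x^S_{e}=\frac1{n-|S|-1}\ \textup{ on }A(N\setminus S),\qquad x^S_e=0\ \textup{ on crossing arcs}.$$
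Any single $b$-SCF formulation cuts off all these points. In contrast, $x^S$ lies in the closures of the MTZ and DL families as soon as both sides have five nodes. This could be a defect of the particular inequalities, or of using positions as variables. We show that it is forced by the number of variables alone.

Known lower bounds do not address this question. Most of the theory of extended formulations \cite{yannakakis,fiorini} counts inequalities, as does the recent near-cubic bound of Pelleriti and Pokutta \cite{pp} for the spanning tree polytope. The bounds in \cite{hwz,cwz} count integer variables. Closest to our work, Kaibel and Weltge \cite{kw} prove that a formulation of the ATSP with no additional variables has $2^{\Omega(n)}$ inequalities. With $k$ additional variables and $m$ inequalities, the only general argument we know is that the projection has at most $(m+1)^{k+1}$ facets. For the DFJ polytope, this gives $k+1=\Omega(n/\log m)$. Since that polytope has $O(2^n)$ facets, counting cannot rule out a compact description of it with one additional variable per node.

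\subsection{Our results and organization of the paper}

\begin{definition}[Relaxations]
A {\em $(k,m)$-relaxation} of the ATSP, where $m\geq1$, is a polyhedron $Q\subseteq\RR^A\times\RR^k$, described by at most $m$ linear inequalities and any number of linear equations, such that $x^H\in\proj_x(Q)$ for every tour $H$. It has {\em finite gap} if there is a number $\Gamma>0$, possibly depending on $n$, such that the optimal tour cost is at most $\Gamma\cdot\inf\{c^\top x\tq x\in\proj_x(Q)\}$ for all $c\in\RR^A_+$ satisfying the triangle inequality.
\end{definition}

The linear relaxation of every mixed-integer formulation of the ATSP is of this form. We assume nothing about the meaning of the additional variables, the symmetry of $Q$, or the size of its coefficients. Our main result is the following.

\begin{theorem}\label{thm:main}
There is a constant $n_0$ with the following property. Let $n\geq n_0$, let $Q$ be a $(k,m)$-relaxation, and let $L$ be an integer such that
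$$L\geq4\log(mn)\qquad\textup{and}\qquad (k+1)L^{200}\leq n^2.$$
Then all but a fraction of at most $2^{-L/2}$ of the sets $S\subseteq N$ are balanced and satisfy $x^S\in\proj_x(Q)$.
\end{theorem}

We have not tried to optimize the exponent $200$. The theorem leads to the following results.

\begin{enumerate}
\item {\bf A nearly quadratic lower bound.} A relaxation that has finite gap, or that implies the Cut inequalities, satisfies $k+1\geq n^2/\log^{O(1)}(mn)$ (Corollary~\ref{cor:gap}). In particular, the gap of MTZ or DL remains infinite after adding any $2^{n^{o(1)}}$ valid inequalities in $(x,u)$. The same bound holds for the symmetric problem and for the spanning tree polytope.

\item {\bf Hard instances with two locations.} Over a compact relaxation with $n^{2-\varepsilon}$ additional variables, branching on arcs needs $2^{n^{\Omega(\varepsilon)}}$ leaves on almost every instance whose nodes sit at just two locations (Corollary~\ref{cor:bb}).

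\item {\bf A matching construction.} For each $h\leq n$, the polytope $P_\scf(b)$ has an extended formulation with $O(n^2/h)$ additional variables and $O(4^hn^2)$ inequalities (Proposition~\ref{prop:upper}). Hence the least number of additional variables in a compact formulation with finite gap is $n^2/\log^{\Theta(1)}n$.
\end{enumerate}

The proof of Theorem~\ref{thm:main} occupies Sections~\ref{sec:prelim} to~\ref{sec:lower}. In Section~\ref{sec:prelim}, we note that $k+1$ constraints suffice to cut off an infeasible point. We also define two distributions on pairs $(S,H)$, the second with many more crossings than the first. In Section~\ref{sec:ineq}, we show that every valid inequality violated by $x^S$ has much larger slack under the second distribution. In Section~\ref{sec:single}, we show that one constraint of $Q$ can account for only an $L^{O(1)}/n^2$ share of this difference, which is roughly the share of a bound $x_{ij}\geq0$. Section~\ref{sec:lower} combines these facts, and Section~\ref{sec:upper} gives the construction.

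We work with slacks, following Yannakakis \cite{yannakakis}. The decomposition into spread sets in Section~\ref{sec:spread} comes from G\"o\"os et al.\ \cite{glmwz} and Kothari, Meka and Raghavendra \cite{kmr}. The use of hypercontractivity against a hidden partition is in the spirit of Gavinsky et al.\ \cite{gkkrw}.

\section{Preliminaries}\label{sec:prelim}

Until the end of the proof of Theorem~\ref{thm:main}, we fix $Q$ and $L$ as in its statement, so that $4\log n\leq L\leq n^{1/100}$. We set
$$q=L^8,\qquad g=4L^{10},\qquad \eta=L^{-13},\qquad \nu=\lfloor n/(4L)\rfloor .$$
All implied constants are absolute. We assume that $n$, and therefore $L$, is sufficiently large.

\subsection{Sparse certificates of infeasibility}

For each tour $H$, fix a point $(x^H,u^H)\in Q$, and let $s_r(H)\geq0$ be the slack of the $r$-th inequality of $Q$ at this point.

\begin{lemma}\label{lem:helly}
If $\bar x\notin\proj_x(Q)$, then there are an affine function $\ell$ on $\RR^A$ and a vector $\lambda\in\RR^m_+$ with at most $k+1$ nonzero entries such that $\ell(\bar x)<0$ and $\ell(x^H)=\sum_r\lambda_rs_r(H)$ for every tour $H$.
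\end{lemma}
\begin{proof}
For $x=\bar x$, the constraints of $Q$ define convex subsets of $\RR^k$ with empty intersection. By Helly's theorem, at most $k+1$ of them already have empty intersection. By Farkas' lemma, some combination $\ell$ of their slacks, with nonnegative multipliers on the inequalities, does not involve $u$ and is negative at $\bar x$. The equations have slack zero at $(x^H,u^H)$.
\end{proof}

\subsection{Functions on the discrete cube}

We use two standard tools, both found in \cite{odonnell}. Khintchine's inequalities state that, for independent uniform signs $y_i$ and $a\in\RR^t$, we have $\EE|\sum_i a_iy_i|=\Omega(\|a\|_2)$ and $\EE|\sum_i a_iy_i|^d\leq d^{d/2}\|a\|_2^d$ for $d\geq1$. The hypercontractive inequality states that every function $f(z)=\sum_U\hat f(U)z^U$ on a cube satisfies $\sum_U\rho^{|U|}\hat f(U)^2\leq(\EE|f|^{1+\rho})^{2/(1+\rho)}$ for $0<\rho\leq1$. In particular, for $K\geq1$,
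\begin{equation}\label{eq:hc}
0\leq f\leq K\alpha\ \textup{ and }\ \EE f\leq\alpha\quad\Longrightarrow\quad\sum_U\rho^{|U|}\hat f(U)^2\leq K^{2\rho}\alpha^2 .
\end{equation}

\subsection{Two distributions on cuts and tours}

Let $\Omega=\{\pm1\}\times\{1,\ldots,q\}$ be a set of {\em labels}. Given a {\em pattern} $\pi\in\{\pm1\}^g$, we generate a sign vector $z$ and a tour $H$ as follows. All choices are uniform and independent.

\begin{enumerate}
\item Choose a sequence of $4q+2+g$ distinct {\em special} nodes. The first $4q+2$ are the {\em ports}: two for each label, and two more, called $v_0$ and $v_{g+1}$. The others form the sequence $J=(v_1,\ldots,v_g)$. Let $W$ be the set of nodes that are not special.

\item Choose a label $\omega_i=(\sigma_i,w_i)\in\Omega$ for each $i\in W$, and a linear order $\tau$ of $N$. The {\em block} of a label is the path that starts at its first port, visits the nodes of $W$ with this label in the order $\tau$, and ends at its second port. The tour $H$ traverses the $2q$ blocks in a fixed order and then the path $v_0,v_1,\ldots,v_{g+1}$. The $2q+1$ arcs of $H$ that join these paths are the {\em links}.

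\item Choose $y\in\{\pm1\}^q$. Give the sign $\epsilon y_t$ to all nodes of the block with label $(\epsilon,t)$, ports included. Set $z_{v_0}=1$, $z_J=\pi$, and $z_{v_{g+1}}=-1$.
\end{enumerate}

We use two kinds of patterns. The pattern $\pi^p$ has $p$ entries $1$ followed by $g-p$ entries $-1$. Here $p$ is one of the $L$ {\em left options} $1,3,\ldots,2L-1$ or one of the $L$ {\em right options} $g-2L+1,g-2L+3,\ldots,g-1$. The pattern $\pi^*$ consists of $L^9$ repetitions of $2L$ entries $1$ followed by $2L$ entries $-1$. We write $\EE_0$ for the expectation when the pattern is $\pi^p$ with a uniformly random option $p$, and $\EE_*$ when it is $\pi^*$.

\begin{observation}\label{obs:model}
The following hold:
\begin{enumerate}
\item At each position, $\pi^*$ agrees with $\pi^p$ for all left options or for all right options.
\item For every pattern, each balanced $z$ has probability $(1+o(1))2^{-n}$.
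\item For the patterns $\pi^p$ and $\pi^*$, the tour $H$ has at most $g$ crossing arcs. They are pairwise node-disjoint and join special nodes, whose positions in the sequence are determined by $y$ and the pattern.
\item Given $z$ and $y$, the joint law of the special nodes and $H$ is invariant under the permutations of $N$ that preserve $S$.
\end{enumerate}
\end{observation}
\begin{proof}
The first $2L$ entries of $\pi^*$ are $1$ and the last $2L$ are $-1$. So its entries $1$ agree with all right options, and its entries $-1$ agree with all left options. For the second statement, fix $y$ and a balanced $z$. Each successive special node falls on the required side with probability $\frac12(1+O(n^{-1/3}))$, there are $O(n^{1/10})$ special nodes, and the signs on $W$ are uniform. The last two statements are immediate from the construction.
\end{proof}

\section{Inequalities that cut off a two-cluster point}\label{sec:ineq}

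In this section, $S$ is a balanced set and $\ell$ is an affine function that is nonnegative on all tours and satisfies $\ell(x^S)<0$. The coefficients of $\ell$ may have very different magnitudes. We show that, once a small fraction of them is truncated, $\ell$ behaves on average like a multiple of the number of crossings.

\subsection{A normal form}

A {\em cover} is the union of a Hamiltonian cycle of $S$ and a Hamiltonian cycle of $N\setminus S$. Let $C$ be a uniformly random cover, so that $\EE x^C=x^S$. Let $(e,f)$ be a uniformly random node-disjoint pair in $\delta^+(S)\times\delta^-(S)$.

\begin{lemma}\label{lem:normal}
After multiplying $\ell$ by a positive number, we can write $\ell(x)=c^\top x-\beta$ on $P_\ap$, and declare at most $\eta n^2$ crossing arcs {\em heavy}, so that the following hold for $\bar c=\min\{c,1\}$ and $\kappa=\EE(\bar c_e+\bar c_f)^+$:
\begin{enumerate}
\item We have $\bar c=c$ on the crossing arcs that are not heavy, and $\kappa\geq\eta^2$.
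\item We have $\EE|\ell(x^C)|\leq5\kappa$.
\item The averages of $|c|$ over $A(S)$ and over $A(N\setminus S)$ are $O(n^{-1/2})$, and so is $\EE(\bar c_e+\bar c_f)^-$.
\end{enumerate}
\end{lemma}
\begin{proof}
By adding multiples of the degree equations, we can make all row and column sums of $(c_{ij})_{ij\in A(S)}$ and of $(c_{ij})_{ij\in A(N\setminus S)}$ vanish. Indeed, it suffices to subtract from each array its orthogonal projection onto the span of the row and column indicators. Then $\ell(x^S)=-\beta$, so $\beta>0$.

In each of $\delta^+(S)$ and $\delta^-(S)$, declare heavy the $\lceil\eta|\delta^+(S)|\rceil$ arcs with the largest coefficients. The function $x(\delta^+(S))-x(\delta^-(S))$ vanishes on $P_\ap$. After adding a multiple of it, the smallest heavy coefficient is the same number $\theta$ in both sets. For the moment, let $\bar c=\min\{c,\theta\}$ and define $\kappa$ accordingly. Let $\xi$ be the sum of the two averages of $|c|$ in the statement.

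{\em An upper bound on $\EE|\ell(x^C)|$.} Take arcs $ii'\in C\cap A(S)$ and $j'j\in C\cap A(N\setminus S)$. Replacing them by $e=ij$ and $f=j'i'$ gives a tour, so
\begin{equation}\label{eq:patch}
0\leq\ell(x^C)+c_e+c_f-c_{ii'}-c_{j'j}.
\end{equation}
For fixed $C$ and a uniform choice of the two arcs, $e$ is uniform in $\delta^+(S)$ and $f$ is uniform in $\delta^-(S)$. Thus neither is heavy for at least half of the choices. Hence $\ell(x^C)^-$ is at most twice the average of $(\bar c_e+\bar c_f)^++|c_{ii'}|+|c_{j'j}|$ over all choices. When $C$ is random as well, $(e,f)$ is a uniform node-disjoint pair, so $\EE\,\ell(x^C)^-\leq2\kappa+2\xi$. Since $\EE\,\ell(x^C)=-\beta<0$, we obtain
\begin{equation}\label{eq:upperC}
0<\beta\leq\EE|\ell(x^C)|\leq4\kappa+4\xi .
\end{equation}

{\em A lower bound on $\EE|\ell(x^C)|$.} List the cycle on $S$ from a random starting node, and split off $R=\lfloor|S|/4\rfloor$ disjoint quadruples of consecutive nodes. Exchanging the middle nodes of a quadruple $(h,i,j,l)$ decreases $\ell(x^C)$ by
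$$D=c_{hi}+c_{ij}+c_{jl}-c_{hj}-c_{ji}-c_{il}.$$
Because row and column sums vanish,
$$\EE[D\mid h,i]=c_{hi}+\frac{2c_{hi}}{|S|-2}+\frac{c_{hi}+c_{ih}}{(|S|-2)(|S|-3)} .$$
So $\EE|D|$ is at least half the average of $|c|$ over $A(S)$. Now perform each of the $R$ exchanges independently with probability $1/2$. This preserves the law of $C$, and turns $\ell(x^C)$ into a term independent of these choices plus $\frac12\sum_t\pm D_t$ with uniform signs. By the symmetry of this sum and Khintchine's inequality,
$$\EE|\ell(x^C)|=\Omega\Big(\EE\big(\textstyle\sum_tD_t^2\big)^{1/2}\Big)=\Omega(\sqrt R\,\EE|D|).$$
The same argument applies to $N\setminus S$, and thus $\EE|\ell(x^C)|=\Omega(\sqrt n\,\xi)$.

Comparing with \eqref{eq:upperC}, we get $\xi=O(\kappa/\sqrt n)$. This gives the second statement and shows that $\kappa>0$, so $\theta>0$. Scale $\ell$ so that $\theta=1$. Then $\kappa\leq2$ and $\xi=O(n^{-1/2})$. Both $e$ and $f$ are heavy with probability at least $\eta^2-O(1/n)$, and in that case $\bar c_e+\bar c_f=2$. Therefore $\kappa\geq\eta^2$.

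{\em The negative part.} Fix $e=ij$ and $f=j'i'$, and average \eqref{eq:patch} over the covers that contain $ii'$ and $j'j$. The rest of the cycle on $S$ is a uniform Hamiltonian path from $i'$ to $i$, whose expected weight is $(c_{ii'}-c_{i'i})/(|S|-2)$. The other side is analogous. Since $\beta>0$, it follows that
$$c_e+c_f\geq-\zeta(e,f),\qquad\textup{where }\ \zeta(e,f)=|c_{ii'}|+|c_{i'i}|+|c_{jj'}|+|c_{j'j}|\ \textup{ and }\ \EE\zeta=2\xi.$$
Thus $(\bar c_e+\bar c_f)^-$ is at most $\zeta(e,f)$ if neither arc is heavy, and it is zero if both are. Suppose that only $e$ is heavy. Then $\bar c_e+\bar c_f\geq c_{e'}+c_f\geq-\zeta(e',f)$ for every $e'\in\delta^+(S)$ that is disjoint from $f$ and not heavy. These are at least half of the arcs of $\delta^+(S)$ disjoint from $f$, so $(\bar c_e+\bar c_f)^-\leq2\EE[\zeta\mid f]$. The case in which only $f$ is heavy is symmetric. Altogether, $\EE(\bar c_e+\bar c_f)^-\leq10\xi$.
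\end{proof}

\subsection{Comparing the two distributions}

Let $\mathcal E_0$ be the event that $H$ contains no heavy arc, and let $\mathcal E_*$ be the event that no link of $H$ is heavy.

\begin{proposition}\label{prop:compare}
Let $\ell$ be scaled as in Lemma~\ref{lem:normal}, and let $z$ be the sign vector of $S$. Then
$$\EE_0\big[\ell(x^H)\ones_{\mathcal E_0}\mid z\big]\leq2q\kappa\qquad\textup{and}\qquad\EE_*\big[\min\{\ell(x^H),g\}\ones_{\mathcal E_*}\mid z\big]\geq\tfrac13Lq\kappa .$$
\end{proposition}
\begin{proof}
Condition also on $y$ and on the pattern. Let $C$ be the cover that visits each side in the same cyclic order as $H$. Then $H\setminus C$ consists of the crossing arcs of $H$, and $C\setminus H$ consists of equally many shortcuts between special nodes. Split the crossing arcs of $H$ into pairs in $\delta^+(S)\times\delta^-(S)$, by a rule that depends only on their positions.

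By Observation~\ref{obs:model}, $C$ is a uniform cover, each pair is a uniform node-disjoint pair, and each shortcut is uniform in $A(S)$ or in $A(N\setminus S)$. Hence
$$\ell(x^H)=\sum_{\textup{pairs}}(c_e+c_f)+Y,\qquad\textup{where }\ \EE|Y|\leq5\kappa+O(g/\sqrt n)\leq6\kappa .$$
Here we used that $g/\sqrt n=O(L^{-40})$, while $\kappa\geq L^{-26}$.

For the pattern $\pi^p$ there are at most $q+1$ pairs, and on $\mathcal E_0$ we may replace $c$ by $\bar c$ in the sum. This gives the upper bound $(q+7)\kappa\leq 2q\kappa$.

For the pattern $\pi^*$, choose the pairing so that $L^9-1$ pairs lie inside $J$. Since $\bar c\leq c$ and $\sum_{\textup{pairs}}(\bar c_e+\bar c_f)\leq g$, we have
$$\min\{\ell(x^H),g\}\ones_{\mathcal E_*}\geq\ones_{\mathcal E_*}\sum_{\textup{pairs in }J}(\bar c_e+\bar c_f)^+-\sum_{\textup{pairs}}(\bar c_e+\bar c_f)^--|Y| .$$
Given one pair inside $J$, a crossing link is uniform among the arcs of $\delta^+(S)$, or of $\delta^-(S)$, that avoid four given nodes. So $\mathcal E_*$ has conditional probability $1-O(q\eta)\geq1/2$. The expectation of the right-hand side is therefore at least $(L^9-1)\kappa/2-O(g/\sqrt n)-6\kappa\geq L^9\kappa/3$.
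\end{proof}

\section{The contribution of a single constraint}\label{sec:single}

A constraint enters the certificates of Lemma~\ref{lem:helly} as a product $\lambda(z)s(H)$ of a multiplier and a slack. We now show that such a product is not much larger under $\EE_*$ than under $\EE_0$. Let $\varphi(t)=\min\{t,1\}$.

\begin{proposition}\label{prop:single}
Suppose that, for each $z\in\{\pm1\}^N$, at most $\eta n^2$ crossing arcs are declared heavy. Let $\lambda$ be a nonnegative function on $\{\pm1\}^N$ that vanishes on unbalanced vectors, and let $s$ be a nonnegative function on tours. Then
$$\EE_*\big[\varphi(\lambda(z)s(H))\ones_{\mathcal E_*}\big]\leq30\,\EE_0\big[\varphi(\lambda(z)s(H))\ones_{\mathcal E_0}\big]+O(g^7/\nu^2)\,\mu(\supp\lambda)+O(2^{-L}).$$
\end{proposition}

We first treat slacks that depend only on $J$. We then show that the rest of the tour can essentially be used only to fix $L$ coordinates of $z$.

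\subsection{Slacks that depend only on $J$}

Let $F$ be a set of $\nu$ nodes, and suppose that at most $\eta n^2$ arcs are declared heavy for each $z\in\{\pm1\}^F$. For a sequence $J=(v_1,\ldots,v_g)$ of distinct nodes of $F$, write $e_p=v_pv_{p+1}$. For a function $f$ on $\{\pm1\}^F$, let
$$D_J(f)=\EE[f(z)\mid z_J=\pi^*]-10\,\EE_p\,\EE\big[f(z)\ones(e_p\textup{ is not heavy for }z)\mid z_J=\pi^p\big],$$
where $z$ and the option $p$ are uniform. The idea of the next lemma is that fixing one coordinate in $J$ does not help to tell the patterns apart, while two given coordinates both fall in $J$ with probability only about $(g/\nu)^2$.

\begin{lemma}\label{lem:cube}
Let $\lambda:\{\pm1\}^F\to\RR_+$, and let $\err(J)=\sup_{t\geq0}D_J(\varphi(t\lambda))\in[0,1]$. For a uniformly random $J$,
$$\EE\,\err(J)\leq O(g^7/\nu^2)\,\mu(\supp\lambda)+2^{-L}.$$
\end{lemma}
\begin{proof}
Call $R\subseteq\{\pm1\}^F$ {\em regular} if it lies in a subcube obtained by fixing a set $I$ of at most $32g^2$ coordinates, has relative measure at least $2^{-4g}$ in this subcube, and satisfies $|\EE_{z\in R}\,z_i|\leq1/(8g)$ for all $i\notin I$. Every set of measure at least $2^{-4g}$ contains a regular set. Indeed, as long as some coordinate violates the last condition, fix it to its majority value. Each step multiplies the relative measure by at least $1+1/(8g)\geq2^{1/(8g)}$, so there are at most $32g^2$ steps.

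{\em Reduction to regular sets.} Sort $\supp\lambda$ by decreasing value of $\lambda$, and cut it into consecutive groups of measure $2^{-2g}$ and a smaller remainder. From each group, remove regular sets until less than $2^{-4g}$ of measure is left. Every level set $\{t\lambda>a\}$ with $a>0$ is then a union of some of these regular sets and a set of measure at most $2\cdot2^{-2g}$. The map $D_J$ is linear, it satisfies $D_J(\ones_Y)\leq2^g\mu(Y)$ for every set $Y$, and $\varphi(t\lambda)=\int_0^1\ones(t\lambda>a)\,da$. Hence
$$\err(J)\leq\sum_RD_J(\ones_R)^++2^{1-g}.$$
It suffices to prove that $\EE\,D_J(\ones_R)^+=O(g^7/\nu^2)\mu(R)$ for each regular set $R$.

{\em Typical sequences.} Let $f$ be the density of the uniform distribution on $R$ with respect to the uniform measure on $\{\pm1\}^{F\setminus I}$. For an arc $e$, let $f_e=f\cdot\ones(e\textup{ is heavy})$. Then $0\leq f_e\leq f\leq2^{4g}$ and $\EE f=1$. Define $j=|J\cap I|$ and
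$$\Delta_0=\sum_{U\subseteq J\setminus I,\ |U|\geq2}|\hat f(U)|,\qquad\Delta_p=\sum_{U\subseteq J\setminus(I\cup\{v_p,v_{p+1}\}),\ |U|\geq2}|\hat f_{e_p}(U)| .$$
A given set $U$ is contained in $J$ with probability at most $(g/\nu)^{|U|}$, and $\sum_{U\subseteq J}g^{-|U|}\leq3$. By the Cauchy-Schwarz inequality, and by \eqref{eq:hc} with $\rho=1/(4g)$,
$$\EE\Delta_0^2\leq3\sum_{|U|\geq2}(g^2/\nu)^{|U|}\hat f(U)^2\leq3(4g^3/\nu)^2\sum_U(4g)^{-|U|}\hat f(U)^2=O(g^6/\nu^2).$$
Conditioning on $e_p$ gives the same bound for each $\Delta_p$. Moreover, $\Pr[j\geq a]\leq(32g^3/\nu)^a$ for every positive integer $a$.

Call an arc $e$ {\em bad} if $\EE f_e>1/(32g)$. Since $\sum_e\EE f_e\leq\eta n^2$, there are at most $32g\eta n^2$ bad arcs. The arcs $e_p$ occupy disjoint positions of $J$. So each of them, given the others, is bad with probability $O(g\eta n^2/\nu^2)=O(1/L)\leq1/16$. The probability that $e_p$ is bad for more than half of the left options is thus at most $2^L16^{-L/2}=2^{-L}\leq n^{-4}$, and likewise for the right options.

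Call $J$ {\em typical} if neither of these two events occurs, $j\leq1$, and $\Delta_0$ and all $\Delta_p$ are at most $1/32$. By Markov's inequality and a union bound, $J$ is atypical with probability $O(g^7/\nu^2)$.

{\em The estimate.} For a pattern $\pi$, let
$$\psi(\pi)=\Pr[z\in R\mid z_J=\pi]/\mu(R)=2^g\Pr_{z\in R}[z_J=\pi].$$
Call $\pi$ {\em compatible} if it agrees with the fixed values on $J\cap I$. If it is not, then $\psi(\pi)=0$. If it is, then $\psi(\pi)=2^j\sum_{U\subseteq J\setminus I}\hat f(U)\pi^U$, and regularity gives
\begin{equation}\label{eq:psi}
|2^{-j}\psi(\pi)-1|\leq\tfrac18+\Delta_0 .
\end{equation}
Similarly, dropping the conditions on $I\cup\{v_p,v_{p+1}\}$ and using $|\hat f_e(U)|\leq\EE f_e$ for $|U|\leq1$, we get
\begin{equation}\label{eq:psiheavy}
2^g\Pr_{z\in R}[z_J=\pi^p\textup{ and }e_p\textup{ is heavy}]\leq2^{j+2}\big(g\,\EE f_{e_p}+\Delta_p\big).
\end{equation}

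Let $J$ be typical. We claim that $D_J(\ones_R)\leq0$. This is clear if $\pi^*$ is not compatible. Otherwise, since $j\leq1$, Observation~\ref{obs:model} shows that $\pi^p$ is compatible for all left options or for all right options. So for at least a quarter of all options, $\pi^p$ is compatible and $e_p$ is not bad. For each of these, $\psi(\pi^p)\geq\frac342^j$ by \eqref{eq:psi}, while \eqref{eq:psiheavy} is at most $\frac142^j$. As $\psi(\pi^*)\leq\frac542^j$, we obtain
$$D_J(\ones_R)/\mu(R)\leq\tfrac542^j-10\cdot\tfrac14\cdot\tfrac122^j=0 .$$

For any $J$, \eqref{eq:psi} gives $D_J(\ones_R)/\mu(R)\leq2^j(2+\Delta_0)\leq3\cdot4^j+\Delta_0^2$. Therefore
$$\EE\,D_J(\ones_R)^+/\mu(R)\leq12\Pr[J\textup{ is atypical}]+3\sum_{a\geq2}(128g^3/\nu)^a+\EE\Delta_0^2=O(g^7/\nu^2),$$
as required.
\end{proof}

\subsection{Spread sets of labelings}\label{sec:spread}

Fix $W$. For a labeling $\omega=(\sigma,w)\in\Omega^W$ and $y\in\{\pm1\}^q$, let $\omega(y)=(\sigma_iy_{w_i})_{i\in W}$ be the resulting sign vector on $W$. If $\omega$ and $y$ are uniform, then $(y,\omega(y))$ is uniform on $\{\pm1\}^q\times\{\pm1\}^W$.

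\begin{definition}[Spread sets]
A set $X\subseteq\Omega^W$ is {\em spread with core} $I\subseteq W$ if the following hold:
\begin{itemize}
\item $|I|\leq L$, and all labelings in $X$ take the same values on $I$.
\item $X$ has relative measure at least $2^{-4L}$ among the labelings with these values on $I$.
\item For each $U\subseteq W\setminus I$, every event that depends only on $\omega_U$ is at most $16^{|U|}$ times as likely in $X$ as in $\Omega^W$.
\end{itemize}
For a function $f$ on $\{\pm1\}^q\times\{\pm1\}^W$, we then write $\langle f\rangle_X=\EE[f(y,z)\mid z_I=\omega(y)_I]$, where $(y,z)$ is uniform and $\omega$ is any element of $X$.
\end{definition}

\begin{lemma}\label{lem:spread}
The following statements hold:
\begin{enumerate}
\item Every subset of $\Omega^W$ of measure at least $2^{-4L}$ contains a spread set.
\item If $X$ is spread and $0\leq f\leq1$, then
$\big|\EE_{y,\,\omega\in X}f(y,\omega(y))-\langle f\rangle_X\big|\leq\frac12\big(\langle f\rangle_X+2^{-L}\big)$.
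\end{enumerate}
\end{lemma}
\begin{proof}
For the first statement, choose $I$ and values on $I$ that maximize $16^{-|I|}$ times the relative measure of the given set among the labelings with these values. Let $X$ be the corresponding part of the set. The maximum is at least $2^{-4L}$, which gives the first two conditions. Maximality gives the third.

For the second statement, let $h$ be the function of $(y,z_{W\setminus I})$ obtained from $f$ by substituting $z_I=\omega(y)_I$. Its mean is $\langle f\rangle_X$. Write $h=\sum_{T,U}\hat h(T,U)y^Tz^U$, and let $\odd(w_U)$ be the set of values that occur an odd number of times in $w_U$. Averaging over $y$, the difference we have to bound equals
\begin{equation}\label{eq:expansion}
\sum_{U\neq\emptyset}\sum_T\hat h(T,U)\gamma(T,U),\qquad\textup{where }\ \gamma(T,U)=\EE_{\omega\in X}\big[\sigma^U\ones(\odd(w_U)=T)\big].
\end{equation}
Note that $\gamma(T,U)=0$ unless $|T|\leq|U|$. Let $\chi_w(U)=\EE_{\omega\in X}[\sigma^U\mid w]$. By the Cauchy-Schwarz inequality,
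\begin{equation}\label{eq:gamma}
\sum_T\gamma(T,U)^2\leq\max_T\Pr_{\omega\in X}[\odd(w_U)=T]\cdot\EE_{\omega\in X}\,\chi_w(U)^2 .
\end{equation}

We bound the two factors. For a uniform $w$, the probability that $\odd(w_U)=T$ equals $\EE_y[y^T\bar y^{|U|}]$, where $\bar y$ is the average of the entries of $y$. With $d=\min\{|U|,L\}$, Khintchine's inequality bounds this by $(d/q)^{d/2}\leq L^{-7d/2}$. Since $X$ is spread, the first factor in \eqref{eq:gamma} is at most $(16L^{-7/2})^{|U|}$ if $|U|\leq L$, and at most $2^{4L}L^{-7L/2}$ otherwise.

Let $a(w)$ be the fraction of the vectors $\sigma\in\{\pm1\}^{W\setminus I}$ that complete $w$ to a labeling in $X$. Then $\EE_{\omega\in X}[1/a(w)]\leq2^{4L}$. The numbers $\chi_w(U)$ are the Fourier coefficients of a density with values in $\{0,1/a(w)\}$. Parseval's identity gives the first bound below. The second follows from \eqref{eq:hc} and Jensen's inequality:
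$$\sum_U\EE_{\omega\in X}\,\chi_w(U)^2\leq2^{4L},\qquad\sum_UL^{-|U|}\,\EE_{\omega\in X}\,\chi_w(U)^2\leq\EE_{\omega\in X}\,a(w)^{-2/L}\leq2^8 .$$

Let $\alpha=\langle f\rangle_X+2^{-L}$. By \eqref{eq:hc} with $K=2^L$, we have $\sum_{T,U}L^{-|T|-|U|}\hat h(T,U)^2\leq4\alpha^2$. By the Cauchy-Schwarz inequality, the terms of \eqref{eq:expansion} with $|U|=d\leq L$ contribute in absolute value at most
$$\big(4\alpha^2L^{2d}\big)^{1/2}\big((16L^{-7/2})^d\,2^8L^d\big)^{1/2}=32\alpha\,(4L^{-1/4})^d .$$
The sum of these bounds over $d\geq1$ is $o(\alpha)$. Since $\sum_{T,U}\hat h(T,U)^2\leq1$, the terms with $|U|>L$ contribute at most $2^{4L}L^{-7L/4}=o(2^{-L})$.
\end{proof}

\subsection{Arbitrary slacks}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Fix the order $\tau$ and the ports, and let $N'$ be the set of nodes other than the ports. The links are now fixed arcs, so $\mathcal E_*$ depends only on $z$. As $\mathcal E_0\subseteq\mathcal E_*$, we may replace $\lambda$ by $\lambda\ones_{\mathcal E_*}$. The signs of the ports are determined by $y$, so we regard $\lambda$ as a function of $(y,z_{N'})$.

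Fix $J$ as well. Then $s$ is a function of $\omega\in\Omega^W$. Let $\lambda_*$ be the function of $(y,z_W)$ obtained from $\lambda$ by setting $z_J=\pi^*$. Let $\lambda_p$ be obtained from $\lambda\cdot\ones(e_p\textup{ is not heavy})$ by setting $z_J=\pi^p$. Conditionally on what we have fixed, the two expectations in the statement are
$$V_*=\EE_{y,\omega}\,\varphi\big(s(\omega)\lambda_*(y,\omega(y))\big),\qquad V_0=\EE_p\,\EE_{y,\omega}\,\varphi\big(s(\omega)\lambda_p(y,\omega(y))\big).$$

{\em Replacing $s$ by constants.} Sort $\Omega^W$ by increasing value of $s$, and cut it into $2^{2L}$ consecutive groups $Y_1,Y_2,\ldots$ of equal size. Choose numbers $0\leq t_1\leq t_2\leq\cdots$ with $t_i\leq s\leq t_{i+1}$ on $Y_i$. From each group, remove spread sets until less than $2^{-4L}$ of measure is left. The resulting sets $X$ are disjoint and cover all but $2^{-2L}$ of $\Omega^W$. For $X\subseteq Y_i$, put $t_X=t_i$.

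The functions $d_i=\varphi(t_{i+1}\lambda_*)-\varphi(t_i\lambda_*)$ are nonnegative and add up to at most $1$. Since cores have at most $L$ elements, $\langle d_i\rangle_X\leq2^L\,\EE d_i$. Therefore
$$\sum_i\sum_{X\subseteq Y_i}\mu(X)\langle d_i\rangle_X\leq2^{-2L}\,2^L\sum_i\EE d_i\leq2^{-L}.$$
Applying Lemma~\ref{lem:spread} on each $X\subseteq Y_i$ to $\varphi(t_{i+1}\lambda_*)$ and to $\varphi(t_i\lambda_p)$, we obtain
\begin{equation}\label{eq:sandwich}
V_*\leq\tfrac32\sum_X\mu(X)\langle\varphi(t_X\lambda_*)\rangle_X+O(2^{-L}),\qquad\sum_X\mu(X)\,\EE_p\langle\varphi(t_X\lambda_p)\rangle_X\leq2V_0+2^{-L}.
\end{equation}
It remains to bound the differences
$$\Theta_X=\langle\varphi(t_X\lambda_*)\rangle_X-10\,\EE_p\langle\varphi(t_X\lambda_p)\rangle_X .$$

{\em Avoiding the cores.} Let $F$ be a uniformly random set of $\nu$ nodes with $J\subseteq F\subseteq N'$. For fixed $y$ and $z_{N'\setminus F}$, restrict $\lambda$ and the sets of heavy arcs to the cube $\{\pm1\}^F$. Let $\err_{F,J}(y,z_{N'\setminus F})\in[0,1]$ be the quantity $\err(J)$ of Lemma~\ref{lem:cube} for this restriction.

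Suppose that $F$ is disjoint from the core of $X$. Then $z_{F\setminus J}$ is uniform and independent of the other variables in the average $\langle\cdot\rangle_X$, and hence $\Theta_X\leq\langle\err_{F,J}\rangle_X$. This case has probability at least $1-L\nu/|W|\geq1/2$. Since $\err_{F,J}\geq0$ for every $F$, it follows that $\Theta_X\leq2\langle\EE_F\err_{F,J}\rangle_X$. The function $\EE_F\err_{F,J}$ does not depend on $X$. Applying Lemma~\ref{lem:spread} to it, and using that $(y,\omega(y))$ is uniform, we get
$$\sum_X\mu(X)\Theta_X\leq4\,\EE_{F,y,z}\err_{F,J}+O(2^{-L}),$$
where $y$ and $z$ are uniform. Together with \eqref{eq:sandwich}, this gives
$$V_*\leq30V_0+6\,\EE_{F,y,z}\err_{F,J}+O(2^{-L}).$$

{\em Averaging.} Now let $J$ be random. Given $F$, it is a uniform sequence of distinct nodes of $F$. By Lemma~\ref{lem:cube}, the mean of $\err_{F,J}$ is at most $O(g^7/\nu^2)\Pr[\lambda>0]+2^{-L}$, where $y$ and $z_{N'}$ are uniform. Finally, let $\tau$ and the ports be random. Then $z$ is distributed as in our construction with a uniformly random pattern. By Observation~\ref{obs:model}, $\Pr[\lambda>0]$ is at most twice the measure of the support of the original function $\lambda$.
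\end{proof}

\section{The lower bound and its consequences}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Z$ be the set of balanced $z$ whose two-cluster point is not in $\proj_x(Q)$. For $z\in Z$, let $\ell_z$ and $\lambda_1(z),\ldots,\lambda_m(z)$ be given by Lemma~\ref{lem:helly}. Scale them and declare heavy arcs as in Lemma~\ref{lem:normal}. For $z\notin Z$, set $\ell_z=0$ and $\lambda_r(z)=0$, and declare no arc heavy. Then $\sum_r\mu(\supp\lambda_r)\leq(k+1)\mu(Z)$ and
$$\min\{\ell_z(x^H),g\}\leq\sum_rg\,\varphi\big(\lambda_r(z)s_r(H)/g\big)\leq\ell_z(x^H).$$
Applying Proposition~\ref{prop:single} to each pair $(\lambda_r,s_r/g)$ and adding up, we obtain
$$\EE_*\big[\min\{\ell_z(x^H),g\}\ones_{\mathcal E_*}\big]-30\,\EE_0\big[\ell_z(x^H)\ones_{\mathcal E_0}\big]\leq O\big((k+1)g^8/\nu^2\big)\mu(Z)+O(mg2^{-L}).$$
By Proposition~\ref{prop:compare} and Observation~\ref{obs:model}, the left-hand side is at least
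$$(L/4-61)\,q\eta^2\mu(Z)\geq L^{-26}\mu(Z).$$
On the right-hand side, $(k+1)g^8/\nu^2=O((k+1)L^{82}/n^2)=O(L^{-118})$. Hence
$$\mu(Z)=O(mL^{36}2^{-L})\leq mn\,2^{-L}\leq2^{-3L/4}.$$
By Hoeffding's inequality, the unbalanced vectors have measure at most $2\exp(-2n^{1/3})\leq2^{-L}$. The two bounds add up to at most $2^{-L/2}$.
\end{proof}

\subsection{Integrality gaps and extended formulations}

\begin{corollary}\label{cor:gap}
Let $n\geq n_0$. A linear system with $k$ additional variables and $m\geq1$ inequalities satisfies
$$k+1>\frac{n^2}{\lceil4\log(mn)\rceil^{200}}$$
if it is any of the following:
\begin{enumerate}
\item A relaxation of the ATSP that has finite gap or implies the Cut inequalities \eqref{eq:cut}.
\item A relaxation of the symmetric traveling salesman problem with either of the analogous properties.
\item An extended formulation of the spanning tree polytope of the complete graph on $n$ nodes.
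\item An extended formulation of $P_\scf(b)$, or of the set of capacities $x\in\RR^A_+$ that admit a unit flow from node $1$ to node $2$.
\end{enumerate}
\end{corollary}
\begin{proof}
If the bound fails, Theorem~\ref{thm:main} applies to every $(k,m)$-relaxation with $L=\lceil4\log(mn)\rceil$. Half of all sets separate the nodes $1$ and $2$. So the projection of every such relaxation contains $x^S$ for some $S$ that separates them.

In the first case, $x^S$ violates \eqref{eq:cut}. Moreover, let the crossing arcs cost $1$ and the other arcs cost $0$. These costs satisfy the triangle inequality, every tour costs at least $2$, and $x^S$ costs $0$.

In the second and third cases, substitute $x_{ij}+x_{ji}$ and $(1-\frac1n)(x_{ij}+x_{ji})$, respectively, for the variable of the edge $\{i,j\}$. This gives a $(k,m)$-relaxation of the ATSP. For trees, the reason is that the image of a tour is the average of its $n$ Hamiltonian paths. The image of $x^S$ vanishes on a cut, which is again a contradiction.

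In the last case, both polyhedra contain all tours and neither contains $x^S$.
\end{proof}

Zero distances play no role here. If we add $\varepsilon>0$ to every cost in the proof, the ratio between the optimal value and the cost of $x^S$ is at least $2/(\varepsilon n)$. Note also that, for a fixed $\varepsilon>0$ and $k\leq n^{2-\varepsilon}$, the corollary gives $m\geq2^{\Omega(n^{\varepsilon/200})}$.

\subsection{Branching on two-cluster instances}

Consider again the instance in which the crossing arcs of $S$ cost $1$ and all other arcs cost $0$. A {\em branching proof} for $S$ over $Q$ is a binary tree in which each inner node branches on $x_e=0$ or $x_e=1$ for some arc $e$, and the linear program at each leaf is infeasible or has positive value. Over a $b$-SCF formulation, the root alone is such a proof.

\begin{corollary}\label{cor:bb}
Let $n\geq2n_0$, let $Q$ be a $(k,m)$-relaxation, and let $L\geq4\log(mn)$ be an integer with $(k+1)L^{200}\leq n^2/4$. For all but a fraction of at most $2^{-L/4}$ of the sets $S$, every branching proof for $S$ over $Q$ has at least $2^d$ leaves, where $d=\lfloor L/(8\log n)\rfloor$.
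\end{corollary}
\begin{proof}
A {\em path system} is a set of arcs that forms node-disjoint paths. Let $\Pi$ be a path system with at most $d$ arcs. Contracting its paths, which amounts to fixing some $x$-variables to $0$ or $1$, turns $Q$ into a $(k,m)$-relaxation on $n-|\Pi|\geq n/2$ nodes. Theorem~\ref{thm:main} applies to it, with at most $2^{n-L/2}$ exceptional sets. There are at most $n^{2d}\leq2^{L/4}$ such path systems. So all but a fraction $2^{-L/4}$ of the sets $S$ are exceptional for no $\Pi$ that avoids their crossing arcs. Fix such a set $S$. It is balanced, as we may take $\Pi=\emptyset$.

Let $\Pi$ be a path system with at most $d$ arcs, none of them crossing. Say that $\Pi$ {\em blocks} an arc $e$ if $e$ is crossing or $\Pi\cup\{e\}$ is not a path system. By the choice of $S$, some point of $\proj_x(Q)$ equals $1$ on $\Pi$ and $0$ on all blocked arcs. Say that $\Pi$ {\em fits} a node of the tree if all arcs fixed to $1$ at this node are in $\Pi$, and all arcs fixed to $0$ are blocked. Such a node has a feasible point of cost $0$, so it is not a leaf.

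We show, by induction on the height, that it has at least $2^{d-|\Pi|}$ leaves below it. We may assume that $|\Pi|<d$. Let $e$ be the branching arc. If $e$ is in $\Pi$ or is blocked, then $\Pi$ fits a child. Otherwise, since $S$ is balanced, there is another unblocked arc $e'$ with the same tail. Then $\Pi\cup\{e\}$ fits one child and $\Pi\cup\{e'\}$ fits the other. This completes the induction, and $\Pi=\emptyset$ fits the root.
\end{proof}

\section{Aggregated $b$-SCF formulations}\label{sec:upper}

We now show that the dependence on $m$ in Corollary~\ref{cor:gap} is right up to the exponent.

\begin{proposition}\label{prop:upper}
For every integer $1\leq h\leq n$, the polytope $P_\scf(b)$ has an extended formulation with $2n\lceil n/h\rceil$ additional variables and $O(4^hn^2)$ inequalities. For $b=\frac1{n-1}\ones$, its gap is at most $n(n-1)$.
\end{proposition}
\begin{proof}
Partition $N$ into $\lceil n/h\rceil$ groups of at most $h$ nodes, and put $x_{ii}=0$. For each node $i$ and group $K$, introduce variables $f^+_{iK}\geq0$ and $f^-_{Ki}\geq0$. They stand for the flow from $i$ to $K$ and from $K$ to $i$. Impose $x\in P_\ap$ and
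$$\sum_Kf^-_{Ki}-\sum_Kf^+_{iK}=b_i\quad\textup{for all}\ i\neq1.$$
For each ordered pair of groups $(K,K')$, not necessarily distinct, impose $\sum_{i\in K}f^+_{iK'}=\sum_{j\in K'}f^-_{Kj}$ and
$$\sum_{i\in U}f^+_{iK'}-\sum_{j\in U'}f^-_{Kj}\leq\sum_{i\in U}\sum_{j\in K'\setminus U'}x_{ij}\quad\textup{for all}\ U\subseteq K,\ U'\subseteq K'.$$
By the max-flow min-cut theorem, the constraints for $(K,K')$ hold if and only if there is a matrix $(f_{ij})_{i\in K,j\in K'}$ with $0\leq f_{ij}\leq x_{ij}$, row sums $f^+_{iK'}$, and column sums $f^-_{Kj}$. Together, these matrices form exactly a flow as required in the $b$-SCF formulation. So the projection is $P_\scf(b)$.

Now let $b=\frac1{n-1}\ones$ and $x\in P_\scf(b)$, and let $c\geq0$ satisfy the triangle inequality. Let $ij$ be a most expensive arc, so that every tour costs at most $nc_{ij}$. By \eqref{eq:scf} and the identity $x(\delta^+(S))=x(\delta^-(S))$, every cut has weight at least $1/(n-1)$. Thus $x$ admits a flow of this value from $i$ to $j$. Every path from $i$ to $j$ costs at least $c_{ij}$, so $c^\top x\geq c_{ij}/(n-1)$.
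\end{proof}

Taking $h=\lfloor\log n\rfloor$ gives a formulation for the ATSP with finite gap, $O(n^4)$ inequalities, and $O(n^2/\log n)$ additional variables.

\section{Final remarks}

We have shown that the difference between formulations of MTZ type and flow formulations comes from their number of variables. Up to logarithmic factors, a compact formulation needs one additional variable per arc before its relaxation gives any guarantee on metric instances. The result is asymptotic, and our constants say nothing about instances of practical size. It also relies on linearity, through Lemma~\ref{lem:helly}. The semidefinite constraint on algebraic connectivity in \cite{cvetkovic} cuts off all two-cluster points without any additional variable.

We leave two questions open. The first is the correct power of $\log m$, which our results place between $1$ and $200$. The second concerns compact formulations with constant gap, or with the full strength of DFJ. For these, the number of additional variables lies between $n^2/\log^{O(1)}n$ and $O(n^3)$, and we do not know whether $O(n^2)$ can suffice.

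\end{document}
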